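# Which Activations Attain the Optimal Tradeoff Between Network Size and Parameter Magnitude?

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed depth and width $N$, no Lipschitz activation approximates the unit $\beta$-Hölder ball on $[0,1]^d$ faster than $[N^2\log(eNT)]^{-\beta/d}$ with parameter radius $T$, or $[N^2B]^{-\beta/d}$ with $B$ bits per parameter. Li, Shen, Yang and Zhang attained both rates by joining a triangular wave to an exponential, and asked for a characterization of the elementary activations that attain them. We give one for piecewise elementary activations whose tails are modulated periodic splines $b+a\,w(\phi)$. The rates hold in the high-precision range, including at fixed size, if and only if the activation is not piecewise polynomial and, on one tail, $\phi$ grows at least like a power of $|t|+1/|a|$. In particular, any non-polynomial elementary arc, however short, can replace the exponential. For smooth branches we find the exact condition on the derivatives and show that any polynomial bound on the bit length implies the optimal one. The main tool is a table decoder obtained from quantitative nondivergence of lattices. We also prove that the whole analytic family of Li et al. is bit-admissible, as they conjectured for a subfamily.

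## 1 Introduction

A network can store information about its target in many short parameters or in a few long ones. Whether the two options are equally efficient depends on the activation.

Let $\mathcal E_\sigma(N,L,T)$ be the worst-case $L^p$ error on the unit Hölder ball for networks with activation $\sigma$, width $N$, hidden depth $L$ and parameters bounded by $T$. Let $\mathcal E^{\rm bit}_\sigma(N,L,B)$ be the corresponding error with $B$ bits per parameter. Write $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$ for the triangular wave. Li et al. (2026) introduced the activation DTA, equal to $2^t-1$ for $t<0$ and to $\tau(t)$ for $t\ge0$. They proved that at a fixed depth it satisfies

$$
\mathcal E_\sigma(N,L,T)\asymp[N^2\log(eNT)]^{-\beta/d},\qquad
\mathcal E^{\rm bit}_\sigma(N,L,B)\asymp[N^2B]^{-\beta/d}. \tag{1.1}
$$

We call these the *radius law* and the *bits law*. They give a curve of minimax-optimal regression models that ends at a network of fixed size. Li et al. single out, as the more fundamental problem left by their work, the characterization of the elementary Lipschitz activations with these rates.

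Their construction uses the exponential to shift the digits of a long integer, and their other examples reproduce DTA inside a small subnetwork. Fixed-size universality needs much less. By Yarotsky (2021), the floor function and any non-polynomial analytic function suffice, but his argument uses the density of an irrational winding and does not bound the weights. This leaves two questions. Is the arithmetic of the exponential needed for optimality? And when does a universal activation fail to be optimal?

### 1.1 Main contributions

**A classification.** Consider piecewise elementary Lipschitz activations with tails of the form $b+a\,w(\phi)$. Here $w$ is a periodic spline, and the drift $b$, amplitude $a$ and phase $\phi$ are arbitrary non-oscillating elementary functions. Theorem 2.1 shows that (1.1) holds in the high-precision range exactly when $\sigma$ is not piecewise polynomial and, on some tail,

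$$
\phi(t)\ge\bigl(|t|+1/|a(t)|\bigr)^c\qquad\text{for some }c>0\text{ and all large }|t|.
$$

Both conditions can be read off the formula for $\sigma$. The second excludes some activations that are universal at fixed size.

**A gap theorem.** For a triangular wave joined to a smooth branch with mild upper bounds on its derivatives, optimality is equivalent to $\sup|\sigma^{(k)}|\ge\exp(-k^{O(1)})$ (Theorem 2.3). It is also equivalent to a fixed-size error bound $O((\log T)^{-\theta})$ for some $\theta>0$. No intermediate polynomial rate occurs.

**Small budgets.** For asymptotically triangular tails, Theorem 2.4 extends the radius law to bounded $T$. If the other tail saturates, it extends the bits law to bounded $B$. This settles the conjecture of Li et al. (2026, Section 3.3) for every member of their analytic family ADTA.

The upper bounds rest on one estimate. The fractional parts of $m\,\sigma(v_0+v_1i)$, $i=1,\dots,k$, can store any $k$ words of $\ell$ bits, using an integer $m$ of $k\ell+k^{O(1)}$ bits. The overhead is too large for a long table of short words, but negligible for a short table of long words. We therefore treat codes as words and encode them again. A tree of bounded height then gives random access to any table at linear cost.

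### 1.2 Related work and comparison

**Fixed-size approximation.** Table 1 lists the closest results. Chen et al. (2026) extend the radius law to the uniform norm, to spheres, and to periodic perturbations of DTA, which they cancel to recover DTA. Cheng et al. (2026) reach the optimal bit length with $d+1$ neurons by writing all tables into a discontinuous activation. These results give sufficient conditions only.

| Reference | Activation | $\log T$ or bit length at error $\varepsilon$ |
|---|---|---|
| Yarotsky (2021) | floor and an analytic function | not quantified |
| Shen et al. (2022) | EUAF | not quantified |
| Beknazaryan (2022) | floor and a designed function | $O(\varepsilon^{-d/\beta}\log(1/\varepsilon))$ |
| Fan et al. (2026) | floor, reciprocal, ReLU powers | $O(\varepsilon^{-2d/\beta}\log(1/\varepsilon))$ |
| Cheng et al. (2026) | designed lookup function | $\Theta(\varepsilon^{-d/\beta})$ |
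| Li et al. (2026); Chen et al. (2026) | activations that reproduce DTA | $\Theta(\varepsilon^{-d/\beta})$ |
| **This paper** | classes of Theorems 2.1 and 2.3 | exact criteria for $\Theta(\varepsilon^{-d/\beta})$ |

*Table 1. Parameter size at fixed architecture.*

**Sources of the methods.** We use the staircase formula, lower bounds and oracle inequality of Li et al. We also use their coding of a Hölder function by block starts and increments (see also Yarotsky 2018), and their storage of codes in a square array. The decoder has the form used by Yarotsky (2021). Our analysis of it relies on Kleinbock and Margulis (1998) and Banaszczyk (1993). Our counting arguments follow Karpinski and Macintyre (1997) and the treatment of generalized polynomials by Adamczewski and Konieczny (2023).

## 2 Setting and main results

### 2.1 Network convention

Let $d\in\mathbb N$, $\beta\in(0,1]$ and $p\in(0,\infty)$. The class $\mathcal H^\beta$ consists of the functions $f:[0,1]^d\to[-1,1]$ with $|f(x)-f(y)|\le\|x-y\|_\infty^\beta$.

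The class $\mathcal F_\sigma(N,L,T)$ consists of fully connected $\sigma$-networks with at most $L$ hidden layers, width at most $N$, and all weights and biases in $[-T,T]$. Outputs are clipped to $[-1,1]$. We set

$$
\mathcal E_\sigma(N,L,T)=\sup_{f\in\mathcal H^\beta}\ \inf_{g\in\mathcal F_\sigma(N,L,T)}\|f-g\|_{L^p}.
$$

For $\mathcal E^{\rm bit}_\sigma(N,L,B)$, all parameters of a network instead lie in one set $2^{-j}\mathbb Z\cap(-2^{i+1},2^{i+1})$, where $i,j\ge0$ and $i+j+2=B$. Constants may depend on $\sigma,d,\beta,p$.

Following Li et al., $\sigma$ is *bit-admissible* if, for all $d,\beta,p$, the bits law holds at some fixed depth for all $N\ge N_*$ and $B\ge B_*$. It is *almost bit-admissible* if this holds for $N\ge N_*$ and $B\ge B_*\log_2(N+1)$.

For Lipschitz $\sigma$ and fixed $L$, both lower bounds in (1.1) hold for all $N,T\ge1$ and $B\ge2$ (Li et al. 2026, Theorem 2.5). Only the upper bounds are in question.

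### 2.2 The classification

A function is *elementary*, in Liouville's sense, if it is obtained locally from $t$ and complex constants by algebraic operations, exponentials and logarithms. We call a real analytic elementary function on an open interval *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller 1994). This covers every analytic formula made of arithmetic, roots, $\exp$, $\log$, inverse trigonometric functions, and sines of bounded arguments.

A *wave* is a nonconstant continuous periodic function with finitely many polynomial pieces per period.

**Definition 2.1.** A globally Lipschitz function $\sigma$ belongs to $\mathcal W$ if finitely many points divide $\mathbb R$ into open intervals with the following properties. On each bounded interval, $\sigma$ is tame. On each of the two tails,

$$
\sigma(t)=b(t)+a(t)\,w(\phi(t)), \tag{2.1}
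$$

where $a,b,\phi$ are tame and $w$ is a wave. Either $a\equiv0$, or the tail is *oscillating*, meaning that $a$ has no zeros and $\phi(t)\to+\infty$ as $|t|\to\infty$. An oscillating tail is *rich* if

$$
\lim_{|t|\to\infty}\frac{\log\phi(t)}{\log\bigl(|t|+1/|a(t)|\bigr)}>0. \tag{2.2}
$$

The limit exists in $[0,\infty]$ because definable functions are eventually monotone. We call $\sigma$ *piecewise polynomial* if each of its analytic pieces is a polynomial.

**Theorem 2.1 (Classification).** For $\sigma\in\mathcal W$, the following are equivalent.

1. For some $d,\beta,p$ and some fixed $N,L$, we have $\mathcal E_\sigma(N,L,T)=O((\log T)^{-\beta/d})$ as $T\to\infty$.
2. $\sigma$ is almost bit-admissible.
3. $\sigma$ is not piecewise polynomial and has a rich tail.

If these conditions hold, the radius law holds at a fixed depth for $N\ge N_*$ and $T\ge N^\gamma$, with a constant $\gamma$. If they fail, then $(\log T)^{\beta/d}\mathcal E_\sigma(N,L,T)\to\infty$ for all fixed $d,\beta,p,N,L$.

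### 2.3 General activations and smooth branches

Sufficiency follows from a result that does not require a formula for $\sigma$.

**Definition 2.2.** The activation $\sigma$ *emulates* $g:\mathbb R\to\mathbb R$ if one fixed architecture, with radius $R^{O(1)}$, approximates $g$ within $1/R$ on $[-R,R]$ for every $R\ge2$.

It is *curved* if there is $C$ with the following property. For every $k\ge2$, with $\Lambda_k=\exp(k^C)$, there is an interval $I_k\subset[-\Lambda_k,\Lambda_k]$ of length $1/\Lambda_k$ on which $\sigma$ is $C^{k+1}$ and

$$
|\sigma^{(k)}|\ge1/\Lambda_k,\qquad |\sigma^{(j)}|\le\Lambda_k\quad(1\le j\le k+1).
$$

**Theorem 2.2 (A wave and curvature suffice).** If a Lipschitz activation is curved and emulates $\tau$, then it is almost bit-admissible. The radius law holds at a fixed depth for $N\ge N_*$ and $T\ge N^\gamma$.

For smooth branches we use the following growth condition, with a constant $C$:

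$$
|\sigma^{(k)}(t)|\le\exp\bigl((2+k+|t|)^C\bigr),\qquad k\ge1. \tag{2.3}
$$

On a compact interval it holds for every analytic or Gevrey function.

**Proposition 2.1.** A Lipschitz activation is curved in each of the following cases.

- (a) On some open interval it is analytic, elementary and not a polynomial.
- (b) On some closed half-line it is smooth, is not affine, and satisfies (2.3).

The proof is in Appendix B.

**Theorem 2.3 (Gap theorem).** Let $\sigma$ be Lipschitz and equal to $\tau$ on $[0,\infty)$. Suppose that $(-\infty,0]$ is divided into finitely many closed intervals, on each of which $\sigma$ is smooth and satisfies (2.3). Let $\mu_k$ be the supremum of $|\sigma^{(k)}|$ over these pieces. The following are equivalent.

1. For some $d,\beta,p,N,L$ and some $\theta>0$, we have $\mathcal E_\sigma(N,L,T)=O((\log T)^{-\theta})$.
2. $\sigma$ is almost bit-admissible.
3. There is $C$ such that $\mu_k\ge\exp(-k^C)$ for all $k\ge2$.

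All three hold if $\sigma$ is not affine on the unbounded piece.

### 2.4 Small budgets

**Theorem 2.4 (The full range).** Let $\sigma$ be Lipschitz and curved. Suppose that

$$
\sigma(t)=a_0+a_1t+a_2\tau(\lambda t)+O(e^{-ct})\qquad(t\to+\infty), \tag{2.4}
$$

with $a_2\ne0$ and $\lambda,c>0$. Then the radius law holds at a fixed depth for all $N\ge N_*$ and $T\ge T_*$.

Suppose in addition that $\sigma$ has a finite limit at $-\infty$, and that $|\sigma(t)-\sigma(-\infty)|$ is asymptotic to $C|t|^{-c'}$ or $Ce^{-c'|t|}$ with $C,c'>0$. Then $\sigma$ is bit-admissible.

The proof is in Appendix C.

### 2.5 Regression

We observe $M$ independent pairs $Y_i=f(X_i)+\varepsilon_i$, where $f\in\mathcal H^\beta$. The design law $\mu$ has a bounded density. The noise is centered, sub-Gaussian and independent of the design.

**Corollary 2.1.** Suppose $N^2\log(eNT)\asymp M^{d/(2\beta+d)}$.

- (a) If Theorem 2.1, 2.2 or 2.4 gives the radius law at $(N,L,T)$ for $p=2$, then every measurable $M^{-1}$-approximate least-squares estimator over $\mathcal F_\sigma(N,L,T)$ satisfies $\sup_f\mathbb E\|\widehat f-f\|^2_{L^2(\mu)}\lesssim M^{-2\beta/(2\beta+d)}$.
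- (b) If $\sigma\in\mathcal W$ violates condition 3 of Theorem 2.1, the design is uniform, and $N,L$ are fixed, then no estimator with values in $\mathcal F_\sigma(N,L,T)$ attains this rate.

## 3 Examples

Table 2 applies Theorem 2.1. The first two rows recover examples of Li et al. Sigmoid, tanh, softplus and ReLU also belong to $\mathcal W$, and have no oscillating tail.

| Activation | Piecewise polynomial | Limit (2.2) | Optimal |
|---|---|---|---|
| DTA, PDTA, RDTA | no | $1$ | yes |
| SGDTA, with $a\asymp4^{-t}$ and $\phi=2^t$ | no | $1/2$ | yes |
| EUAF: $t/(1-t)$ for $t<0$, $\tau(t)$ for $t\ge0$ | no | $1$ | yes |
| $\tau(t)+\mathbf 1_{[0,\pi]}(t)\sin t$ | no | $1$ | yes |
| $\tau(t)/(1+t^2)$ | no | $1/2$ | yes |
| $\tau$ with finitely many polynomial arcs inserted | yes | $1$ | no |
| $\tau(\log(1+t^2))$ | no | $0$ | no |
| $2^t-1$ for $t<0$, $2^{-t}\tau(t)$ for $t\ge0$ | no | $0$ | no |

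*Table 2. "Optimal" means almost bit-admissible.*

**Universality without optimality.** The last activation satisfies $\tau(t)=2^R(1+\sigma(t-R))\sigma(t)$ on $[0,R]$. With unrestricted weights it can therefore carry out the fixed-size construction of Section 4 to any accuracy. It is elementary, Lipschitz and superexpressive in $L^p$, but not almost bit-admissible.

**Analytic branches.** Let $\sigma$ equal $\tau$ on $[0,\infty)$ and $\sum_{j\ge1}2^{-\omega(j)}t^j$ on $[-1,0]$, and extend it by a constant to the left. By Theorem 2.3, the choice $\omega(j)=j^{100}$ gives an optimal activation. The choice $\omega(j)=2^j$ gives no fixed-size rate of the form $(\log T)^{-\theta}$.

**The analytic family.** For $\lambda_1>1$ and $\lambda_2,\lambda_3>0$, Li et al. define the Lipschitz analytic activation

$$
\mathrm{ADTA}(t)=\frac{\lambda_1^t-1+\lambda_1^{2t}e^{\lambda_3t}\Bigl(\frac12-\frac1\pi\arcsin\frac{\cos\pi\lambda_2t}{1+e^{-\lambda_3t}}\Bigr)}{1+\lambda_1^{2t}e^{\lambda_3t}}.
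$$

It is curved by Proposition 2.1(a). Since $\arcsin$ is $\frac12$-Hölder, it equals $\tau(\lambda_2t)+O(e^{-\lambda_3t/2})$ at $+\infty$. Also $\mathrm{ADTA}(t)+1\sim\lambda_1^t$ at $-\infty$. By Theorem 2.4, every member is bit-admissible. The same theorem applies to EUAF and to all members of PDTA and RDTA.

## 4 Proof of Theorem 2.2

We first describe an exact computation that uses affine maps, products, $\sigma$ and $\tau$. We then replace it by a $\sigma$-network. Throughout this section, $\sigma$ is Lipschitz and curved.

### 4.1 Replacement and rounding

**Lemma 4.1.** Fix finitely many functions emulated by $\sigma$, each with Lipschitz constant $R^{O(1)}$ on $[-R,R]$. Consider a computation with $O(1)$ stages and $N$ operations per stage. An operation is an affine map with coefficients bounded by $R\ge N+1$, a product of two values, or an application of $\sigma$ or of a listed function. Then a $\sigma$-network of width $O(N)$, depth $O(1)$ and radius $R^{O(1)}$ approximates the computation within $1/R$ on $[-R,R]^d$.

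*Proof.* Choose $v$ inside $I_2$ with $\sigma'(v)\ne0$. For $|z|\le R$ and small $hR$, the quotients

$$
\frac{\sigma(v+hz)-\sigma(v)}{h\sigma'(v)},\qquad
\frac{\sigma(v+hz)+\sigma(v-hz)-2\sigma(v)}{h^2\sigma''(v)}
$$

approximate $z$ and $z^2$ within $O(hR^3)$. Thus $\sigma$ emulates the identity and the square. Squares give products, and identities carry values between stages and equalize depths.

All intermediate values are bounded by $R^{O(1)}$, and small errors are amplified by at most $R^{O(1)}$. Replace each nonlinear operation by its emulation at scale $R^C$, for a large constant $C$, and merge adjacent affine maps. ∎

For $\delta\in(0,1]$, we use the staircase of Li et al.,

$$
S_\delta(t)=t-1+\tau\Bigl(\tau(t)+\frac12+\frac{\tau(t+\delta)-\tau(t)}{2\delta}\Bigr).
$$

If the fractional part satisfies $\{t\}\le1-\delta$, the outer argument is $1\pm\{t\}$, so $S_\delta(t)=\lfloor t\rfloor$. In particular, $S_{1/q}$ divides integers by $q$ with remainder.

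### 4.2 Table decoders

**Proposition 4.1 (Few long words).** There is an integer $c\ge2$ with the following property. For all integers $k\ge2$ and $\ell\ge1$, there are reals $|v_0|,|v_1|\le2^{k^c}$ such that every $y\in\mathbb R^k$ admits an integer $0\le m<2^{k\ell+k^c}$ with

$$
\operatorname{dist}\bigl(m\,\sigma(v_0+v_1i)-y_i,\ \mathbb Z\bigr)\le2^{-\ell-2},\qquad i=1,\dots,k.
$$

The proof is in Appendix A. Given $\ell$-bit integers $z_1,\dots,z_k$, take $y_i=(z_i+\frac12)2^{-\ell}$. Then

$$
z_i=\bigl\lfloor2^\ell\{m\,\sigma(v_0+v_1i)\}\bigr\rfloor. \tag{4.1}
$$

Both roundings are computed exactly by $S_\delta$ with $\delta=2^{-\ell-2}$. We call $m$ a *code* of the list.

**Proposition 4.2 (Random access at linear cost).** For all $P,\ell\in\mathbb N$, there is a computation $\mathcal D(m,j)$ with $O(1)$ affine maps, products and applications of $\sigma$ and $\tau$, and with coefficients bounded by $2^{O(P\ell)}$, that has the following property. For every list $z_0,\dots,z_{P-1}$ of $\ell$-bit integers, some integer $0\le m\le2^{O(P\ell)}$ satisfies $\mathcal D(m,j)=z_j$ for all $j$.

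*Proof.* Put $r=c^2\ge2c$. Let $k$ be the least integer such that $k\ge2$ and $k^r\ge P$. Then $k^r\le2^rP$. Pad the list to length $k^r$.

**Step 1: the tree.** Concatenate each run of $k^c$ consecutive words into an integer of $\ell_0=k^c\ell$ bits. Place these integers at the leaves of a $k$-ary tree of height $r-c$. At each internal node, store a code of the integers at its children. The bit lengths satisfy

$$
\ell_{h+1}=k\ell_h+k^c\le2k\ell_h.
$$

The root $m$ therefore has at most $2^rk^r\ell=O(P\ell)$ bits. Given $j$, compute its base-$k$ digits and apply (4.1) at each of the $r-c$ levels. This returns the leaf $z$ containing $z_j$, together with the position $i\in\{0,\dots,k^c-1\}$ of $z_j$ in that leaf.

**Step 2: the leaf.** Count positions from the most significant end. Then

$$
z_j=\bigl\lfloor2^\ell\{2^{i\ell}\cdot2^{-\ell_0}z\}\bigr\rfloor.
$$

Both roundings are exact with $\delta=2^{-\ell_0}$. To obtain $2^{i\ell}$ from $i$, apply (4.1) to a fixed code of these $k^c$ powers. That code has at most $k^c\ell_0+k^{c^2}\le2k^r\ell$ bits. All coefficients are bounded by $2^{O(P\ell)}$, and the number of operations depends only on $c$. ∎

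**Remark 4.1.** The numbers $\sigma(v_0+v_1i)$ do not depend on the stored list. Given them to polynomially many bits, the codes can be found in polynomial time. Indeed, Appendix A obtains $m$ from a nearby lattice point in dimension $k+1$, and the factor $2^{O(k)}$ lost by the algorithm of Babai (1986) only changes $c$.

### 4.3 Three tables for a Hölder function

Let $H=2^h$ with $h\ge4$, and put $\Upsilon=\lfloor H^\beta\rfloor$. Let $\Gamma$ be the power of two in $(h/8,h/4]$. Give the cell of $x\in[0,1)^d$ the index

$$
n=\sum_{i=1}^dH^{i-1}\lfloor Hx_i\rfloor,
$$

and let $y_n$ be the floor of $\Upsilon f$ at its lower corner. Then $|f(x)-y_n/\Upsilon|\le3H^{-\beta}$.

Write $n=\Gamma i+j$ with $0\le j<\Gamma$. Since $\Gamma$ divides $H$, the increments of $y_n$ within block $i$ belong to $\{-1,0,1\}$. Define three tables:

- $A_1[i]=y_{\Gamma i}+\Upsilon$;
- $A_2[i]<4^\Gamma$ lists in base four the increments of block $i$, each increased by one;
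- $A_3[\Gamma z+j]$ is $\Gamma$ plus the sum of the first $j$ increments listed by $z$, and is zero if $z$ is not a valid list.

Then

$$
y_n=A_1[i]+A_3\bigl[\Gamma A_2[i]+j\bigr]-\Upsilon-\Gamma. \tag{4.2}
$$

Since $\Gamma^24^\Gamma\le H$, each table has at most $H^d/\Gamma$ words of $\ell=h+2$ bits.

### 4.4 Completion of the proof

Let $N\ge2$ and $s\ge\log_2N$. Take the least $h\ge4$ with $H^d\ge N^2s$, and put $P=\lceil H^d/(\Gamma N^2)\rceil$. Then $\ell=O(s)$ and $P\ell=O(s)$.

Divide each table into an $N\times N$ array of lists of $P$ words, and let $m_{ij}\le2^{O(s)}$ be their codes from Proposition 4.2. Division with remainder turns an address into a row $i_0$, a column $j_0$ and a position. For $i,z\in\{0,\dots,N-1\}$,

$$
e_i(z)=\lfloor(z-i)/N\rfloor-\lfloor(z-i-1)/N\rfloor
$$

is the indicator of $z=i$. Hence $O(N)$ operations compute

$$
m_{i_0j_0}=\sum_ie_i(i_0)\sum_jm_{ij}e_j(j_0),
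$$

and $\mathcal D$ returns the required word.

Compute each $\lfloor Hx_i\rfloor$ by $S_\delta$ with $\delta=H^{-p\beta}$. Outside a set of measure at most $d\delta$, formula (4.2) now gives $y_n/\Upsilon$ exactly. On that set the clipped error is at most two. The $L^p$ error is therefore $O(H^{-\beta})$, and Lemma 4.1 yields

$$
\mathcal E_\sigma(CN,L,2^{Cs})\le C(N^2s)^{-\beta/d}
$$

for constants $C$ and $L$. Rescaling $N$ and $s$ proves the radius law.

Changing each parameter of this network by at most $\eta\le1$ changes its output by at most $2^{O(s)}\eta$. Rounding to $O(s)$ bits thus preserves the bound, which proves almost bit-admissibility. ∎

## 5 Proofs of Theorems 2.1 and 2.3

### 5.1 Rich tails emulate the triangular wave

**Lemma 5.1.** If $\sigma\in\mathcal W$ is curved and has a rich tail, then it emulates $\tau$.

*Proof.* Rescale $\phi$ so that $w$ has least period two.

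**Step 1: removing the modulation.** For large $u$, let $t(u)$ be the inverse of $\phi$. Put $\hat a(u)=1/a(t(u))$ and $\hat b(u)=b(t(u))$. These functions are definable, and richness gives $t(u),\hat a(u)=O(u^C)$ for some $C>0$.

Choose $u_1,u_2$ with $w(u_1)\ne w(u_2)$. The function $\hat b+w(u_i)/\hat a$ is eventually monotone and agrees with $\sigma(t(u))=O(u^C)$ on $u_i+2\mathbb N$. It is therefore $O(u^C)$ for $i=1,2$, and so is $\hat b$.

If $g$ is definable, then $g'$ is eventually monotone and of constant sign. Hence

$$
\tfrac u2|g'(u)|\le\max\bigl\{|g(u)-g(u/2)|,\ |g(3u/2)-g(u)|\bigr\}.
$$

By iteration, the $r$th derivatives of $t,\hat a,\hat b$ are $O(u^{C-r})$. For large $R$, $u_0=2\lceil R^2\rceil$ and $|z|\le R$, we have

$$
w(z)=\hat a(u_0+z)\bigl[\sigma(t(u_0+z))-\hat b(u_0+z)\bigr].
$$

Replace $t,\hat a,\hat b$ by their Taylor polynomials of degree $r-1$ at $u_0$. Each changes by $O(R^{2C-r})$, so the right side changes by $O(R^{4C-r})$. With a fixed $r>4C+1$, Lemma 4.1 shows that $\sigma$ emulates $w$.

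**Step 2: ReLU.** At a knot $t_0$ of $w$,

$$
w(t_0+z)=P(z)+c_1z_+^q+O(|z|^{q+1}),
$$

where $P$ is a polynomial, $c_1\ne0$ and $q\ge1$. On $[-R,R]$, the function $(w(t_0+hz)-P(hz))/(c_1h^q)$ equals $z_+^q+O(hR^{q+1})$. The $(q-1)$st difference quotient of $z_+^q$ with step $h$ is $q!\,z_++O(h)$. Thus $\sigma$ emulates ReLU.

**Step 3: patching.** On some interval, $w$ is a polynomial of degree $q'\ge1$. Take a $(q'-1)$st difference with a small fixed step, translate it, and normalize it. This gives a $2$-periodic function $\psi$ with $\psi(t)=t$ for $|t|\le2\epsilon$, for some $\epsilon\in(0,1/2)$.

Translates of $w$ separate the points of $\mathbb R/2\mathbb Z$. By Stone–Weierstrass, some polynomial in these translates exceeds one for $|t|\le\epsilon$ and is negative for $2\epsilon\le|t|\le1$. Clip it to $[0,1]$ and call the result $\vartheta$. For a finite $\epsilon$-dense set of points $t_i\in[0,2]$, the functions

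$$
\chi_i(t)=\vartheta(t-t_i)\prod_{j<i}\bigl(1-\vartheta(t-t_j)\bigr)
$$

sum to one, and

$$
\tau(t)=\sum_i\chi_i(t)\,\tau\bigl(t_i+\psi(t-t_i)\bigr).
$$

On the right, $\tau$ is evaluated on a fixed bounded interval, where it is a finite combination of ReLUs. Lemma 4.1 completes the proof. ∎

### 5.2 Counting sign patterns

For a class $\mathcal G$ of functions on the cube, let $\Pi(\mathcal G,H)$ be the number of vectors

$$
\bigl(\mathbf 1[g((n+\xi)/H)>0]\bigr)_{n\in\{0,\dots,H-1\}^d},\qquad g\in\mathcal G,\quad\xi\in[0,1]^d.
$$

**Lemma 5.2.** Suppose $\Pi(\mathcal G,H)\le\exp(H^d/9)$. Then some $f\in\mathcal H^\beta$ satisfies $\|f-\operatorname{clip}g\|_{L^p}\ge c_0H^{-\beta}$ for every continuous $g$ that is uniformly within $H^{-\beta}/16$ of a member of $\mathcal G$. Here $c_0=c_0(d,p)>0$.

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $H^d/4$ contains at most a fraction $\exp(-H^d/8)$ of all sign vectors. Some sign vector therefore differs from every pattern of $\mathcal G$ in at least a quarter of its entries.

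On each grid cell $Q$, let $f=\pm\frac12\operatorname{dist}(\cdot,\partial Q)^\beta$ with the corresponding sign. Then $f\in\mathcal H^\beta$. For $\xi\in[\frac14,\frac34]^d$, we have $|f|\ge H^{-\beta}/8$ at all points $(n+\xi)/H$. Thus $|f-\operatorname{clip}g|\ge H^{-\beta}/16$ at a quarter of these points. Integrate over $\xi$. ∎

**Lemma 5.3.** Fix an architecture and a finite partition of $\mathbb R$ into intervals. On each interval, let $\tilde\sigma$ be a polynomial of degree at most $D$ plus a fixed wave or zero. For $H,D\ge2$, the $\tilde\sigma$-networks with arbitrary real parameters satisfy $\Pi\le H^{D^{O(1)}}$.

*Proof.* The output at $(n+\xi)/H$ and its sign are computed from $n$ in $O(1)$ steps. Each step is a real polynomial of degree $O(D)$, a test $\mathbf 1[z>0]$, or a fractional part $\{z\}$.

We maintain a tuple $\zeta(n)$ of $O(1)$ integer-valued functions on the grid, with three properties:

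- Every value computed so far is a real polynomial of degree $D^{O(1)}$ in $\zeta(n)$, with coefficients independent of $n$.
- The entries of $\zeta$ are bounded by $H^{D^{O(1)}}$.
- As the parameters and $\xi$ vary, there are at most $H^{D^{O(1)}}$ possible tuples $\zeta$.

Initially $\zeta(n)=n$. A polynomial step leaves $\zeta$ unchanged. For the other steps, fix $\zeta$ and write $z=\sum_\alpha c_\alpha\zeta^\alpha$, with $V=D^{O(1)}$ monomials. Recall that $m$ hyperplanes in $\mathbb R^V$ determine at most $(2m+1)^V$ sign vectors.

For a test, append its result to $\zeta$. The result is determined by the position of $(c_\alpha)$ relative to $H^d$ hyperplanes.

For a fractional part, put $z'=\sum_\alpha\{c_\alpha\}\zeta^\alpha$. Since $\zeta$ is integer-valued, $\{z\}=z'-\lfloor z'\rfloor$. Also $|z'|\le Z=H^{D^{O(1)}}$. Append $\lfloor z'\rfloor$, which is determined by the position of $(\{c_\alpha\})$ relative to $H^d(2Z+1)$ hyperplanes.

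Each step preserves the three properties. The final test records the sign pattern. ∎

### 5.3 Proof of Theorem 2.1

Under condition 3, Proposition 2.1(a) shows that $\sigma$ is curved. Lemma 5.1 and Theorem 2.2 then give condition 2 and the radius law. Condition 2 implies condition 1, since $B$-bit parameters have magnitude below $2^B$.

It remains to show that $(\log T)^{\beta/d}\mathcal E_\sigma(N,L,T)\to\infty$ when condition 3 fails. Fix $N$ and $L$, so that only finitely many architectures occur.

**Case 1: $\sigma$ is piecewise polynomial.** Consider an oscillating tail, and normalize $w$ to have period two. Let $P$ be a polynomial piece of $w$. For every large integer $j$, the function $b+aP(\phi-2j)$ is a polynomial in $t$ on an interval, and hence on the whole tail. Its coefficients as a polynomial in $j$ are therefore polynomials in $t$.

For a nonconstant $P$, the leading coefficient shows that $a$ is a polynomial. So is $a\phi$: use the next coefficient if some piece has degree at least two, and otherwise subtract the expressions for two pieces with different slopes. Thus $\phi$ and $b$ are rational. Since $\phi\to\infty$, the derivative $|\phi'|$ is bounded below for large $|t|$, and $a'/(a\phi')\to0$.

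Suppose that $|a\phi'|\to\infty$. Dividing the bounded function $\sigma'$ by $a\phi'$ gives

$$
w'(\phi)+\frac{b'}{a\phi'}\to0
$$

away from the knots. The second term has a limit in $[-\infty,\infty]$, whereas the first has none. This is a contradiction, so $a\phi'$ is bounded. It follows that $a$ is constant, $\phi$ is affine and $b$ is a polynomial.

Lemma 5.3 now applies to $\sigma$ with a fixed $D$. Lemma 5.2 with a fixed large $H$ gives $\inf_T\mathcal E_\sigma(N,L,T)>0$.

**Case 2: no tail is rich.** Move the endpoints of the tails outward so that $\phi$ is bounded on their bounded parts. Put $R=T^{L+2}$. Obtain $\tilde\sigma$ by deleting the term $a\,w(\phi)$ from (2.1) wherever $|t|+1/|a(t)|>2R$.

On $[-R,R]$ we have $|\sigma-\tilde\sigma|=O(1/R)$. The preactivations of a radius-$T$ network on the cube are $O(T^L)$. By induction over the layers, replacing $\sigma$ by $\tilde\sigma$ changes the output by $O(T^{-2})$.

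Let $\Omega\ge2$ bound $|\phi|$ wherever the wave is retained. Since the limits (2.2) vanish, we may take $\log\Omega=o(\log T)$.

Let $U$ be the number of neurons. For a grid index $n$ and integers $j_1,\dots,j_U\in[-\Omega,\Omega]$, consider the set of parameters and offsets $\xi$ satisfying two conditions at the input $(n+\xi)/H$. First, every neuron $i$ that uses a retained wave has $\phi\in[2j_i,2j_i+2)$. Second, the output is positive.

On this set, $w(\phi)=w(\phi-2j_i)$ involves only the restriction of $w$ to $[0,2]$. All these sets therefore belong to one definable family, indexed by $n,H,R$ and the $j_i$. Any $m$ members of a definable family determine at most $O(m^C)$ membership patterns (van den Dries 1998, Chapter 5). Hence the $\tilde\sigma$-networks satisfy $\Pi\le(H\Omega)^{C'}$.

Lemma 5.2 applies with $H=\lceil C''(\log\Omega)^{1/d}\rceil$ and large $T$. It gives

$$
\mathcal E_\sigma(N,L,T)\gtrsim(\log\Omega)^{-\beta/d},
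$$

which proves the claim. ∎

### 5.4 Proof of Theorem 2.3

By periodicity, $\sigma$ emulates $\tau$. If it is not affine on the unbounded piece, Proposition 2.1(b) and Theorem 2.2 give all three conditions. Assume that it is affine there.

Under condition 3, choose a point of a bounded piece where $|\sigma^{(k)}|=\mu_k$. By (2.3), $|\sigma^{(k)}|\ge\mu_k/2$ on an adjacent interval of length $\exp(-k^{O(1)})$. Thus $\sigma$ is curved, and condition 2 follows. As before, condition 2 implies condition 1.

Assume condition 1. On each bounded piece, replace $\sigma$ by a Taylor polynomial of degree $k-1$. This changes the activation by $O(\mu_k)$ and the output of a radius-$T$ network by $O(T^L\mu_k)$.

By Lemma 5.3, the modified networks satisfy the hypothesis of Lemma 5.2 with $H=k^{C_1}$, for a suitable integer $C_1$ and all large $k$. Choose $\log T=k^{C_2}$ with $\theta C_2>\beta C_1$. Then $\mathcal E_\sigma(N,L,T)<c_0H^{-\beta}$ for large $k$, and Lemma 5.2 forces

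$$
T^L\mu_k\gtrsim H^{-\beta}.
$$

This is condition 3 for large $k$. No earlier $\mu_k$ can vanish, since all later ones would then vanish too. Enlarging $C$ completes the proof. ∎

### 5.5 Proof of Corollary 2.1

For a Lipschitz activation at fixed depth, Li et al. (2026, Propositions 5.2 and 5.3) bound the risk by a constant times

$$
\mathcal E_\sigma(N,L,T)^2+N^2\log(eMNT)/M.
$$

With $m=M^{d/(2\beta+d)}$, we have $N^2\log m=2N^2\log N+N^2\log(m/N^2)\lesssim m$. This proves (a).

In (b), the worst-case risk is at least $\mathcal E_\sigma(N,L,T)^2$, and $\log T\asymp m$. Apply the last assertion of Theorem 2.1. ∎

## 6 Conclusion

For elementary activations with spline waves, the optimal exchange of width for parameter magnitude requires exactly two things. The wave must show polynomially many oscillations at polynomial cost, and some piece of the activation must be non-polynomial. The particular form of that piece affects only the constants. For smooth branches, optimality fails only when the branch is exceptionally close to polynomials, and then every polynomial rate fails with it.

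We have not optimized the width and depth thresholds. The classification also does not cover every elementary activation. It leaves out sums of unrelated waves and non-spline waves such as the sine, for which fixed-size universality is itself the issue (Yarotsky 2021, 2023). For such activations, if they have a non-polynomial elementary piece, Theorem 2.2 shows that emulating $\tau$ is enough.

## Appendix A. Proof of Proposition 4.1

A continuous function $F$ is *$(C,\alpha)$-good* on an interval if, for every open subinterval $J$ and every $\epsilon>0$,

$$
\bigl|\{x\in J:|F(x)|<\epsilon\}\bigr|\le C\bigl(\epsilon/\sup\nolimits_J|F|\bigr)^\alpha|J|.
$$

Scalar multiples and maxima of absolute values preserve this property. For a subgroup $\Delta\subset\mathbb Z^n$ with basis $z_1,\dots,z_r$, let $\|g\Delta\|$ be the maximum norm of $gz_1\wedge\dots\wedge gz_r$. We use two published results.

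**Nondivergence** (Kleinbock and Margulis 1998, Theorem 5.2). Let $g:(-3^n,3^n)\to GL_n(\mathbb R)$ be continuous. Suppose that, for every nonzero primitive subgroup $\Delta\subset\mathbb Z^n$, the function $\|g(x)\Delta\|$ is $(C,\alpha)$-good and has supremum at least $1/n$ on $(-1,1)$. Let $0<\epsilon\le1/n$. Then the set of $x\in(-1,1)$ for which $g(x)\mathbb Z^n$ has a nonzero vector of maximum norm below $\epsilon$ has measure at most $2nC\,C_0^n(n\epsilon)^\alpha$, where $C_0$ is absolute.

**Transference** (Banaszczyk 1993). If all nonzero vectors of a full-rank lattice in $\mathbb R^n$ have Euclidean length at least $\epsilon$, then every point of $\mathbb R^n$ is within $n/\epsilon$ of the dual lattice.

**Step 1: a base point.** If $|F'|\ge a$ on an interval of length $l$, then $|F|\ge al/4$ on its first or last quarter. Apply this successively to $\sigma^{(k-1)},\dots,\sigma'$, starting on $I_k$. We obtain $v_0$ and $\eta=\exp(-k^{O(1)})$ such that

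$$
[v_0-\eta,v_0+\eta]\subset I_k,\qquad|\sigma^{(j)}(v_0)|\ge\eta\quad(1\le j\le k).
$$

The matrix $(i^j)_{1\le i,j\le k}$ is nonsingular and has integer entries at most $k^k$. By Cramer's rule, we may decrease $\eta$, keeping the same form, so that

$$
\max_{1\le j\le k}\Bigl|\sum_ih_ii^j\Bigr|\ge\eta\|h\|_\infty\qquad(h\in\mathbb R^k).
$$

Put $\rho=\eta^2/(2\Lambda_kk^{k+2}3^{k+1})$ and $u_i(x)=\sigma(v_0+\rho ix)$ for $|x|\le3^{k+1}$.

Let $F=h_0+\sum_ih_iu_i$ with $h=(h_1,\dots,h_k)\ne0$. For some $j\in\{1,\dots,k\}$,

$$
A:=|F^{(j)}(0)|\ge\rho^j\eta^2\|h\|_\infty,\qquad
|F^{(j+1)}|\le\rho^{j+1}\Lambda_kk^{k+2}\|h\|_\infty.
$$

The choice of $\rho$ gives

$$
A/2\le|F^{(j)}(x)|\le3A/2\qquad(|x|\le3^{k+1}). \tag{A.1}
$$

**Step 2: uniform goodness.** We follow the interpolation argument of Kleinbock and Margulis (1998, Lemma 3.3). Suppose $|F|<\epsilon$ on a subset of $J$ of measure $\mu>0$. Choose $j+1$ points of this subset with mutual distances at least $\delta=\mu/(4k)$. Their divided difference and (A.1) give

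$$
\frac A{2\,j!}\le(j+1)\epsilon\delta^{-j}.
$$

Interpolation at $j$ of these points then gives

$$
\sup_J|F|\le j\epsilon\Bigl(\frac{|J|}\delta\Bigr)^{j-1}+\frac{3A}{2\,j!}|J|^j
\le7k\epsilon\Bigl(\frac{4k|J|}\mu\Bigr)^k.
$$

Hence $F$ is $(16k,1/k)$-good. Constant functions are good as well.

The divided difference at points spaced by $1/k$ gives

$$
\sup_{(-1,1)}|F|\ge\kappa\|h\|_\infty,\qquad
\kappa=\frac{\rho^k\eta^2}{2(k+1)!\,k^k}=\exp(-k^{O(1)}).
$$

Thus every nontrivial integer combination of $1,u_1,\dots,u_k$ has supremum at least $\kappa$ in absolute value.

**Step 3: a lattice without short vectors.** For $Y\ge1$, put $Q=Y^k/\kappa$ and define

$$
g(x)(h_0,h)=\bigl(Q(h_0+h\cdot u(x)),\ h/Y\bigr).
$$

Let $\Delta$ have rank $r$. Write the wedge product of a basis as $\sum_Iz_Ie_I$, where $I\subset\{0,\dots,k\}$ and $z_I\in\mathbb Z$. The coordinates of its image with $0\notin I$ are constant in $x$. Those with $0\in I$ are

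$$
QY^{1-r}\Bigl(z_I+\sum_{i\notin I}\pm z_{(I\setminus\{0\})\cup\{i\}}\,u_i(x)\Bigr).
$$

Every $z_I$ occurs in one of these expressions, so at least one is nontrivial. Since $QY^{1-r}\ge1/\kappa$, the function $\|g(x)\Delta\|$ is $(16k,1/k)$-good and has supremum at least one on $(-1,1)$.

Apply nondivergence with $n=k+1$ and $\epsilon=e^{-Ck^2}$, for a large absolute constant $C$. The exceptional set has measure below two. Thus, for some $x\in(-1,1)$, all nonzero vectors of $g(x)\mathbb Z^{k+1}$ have length at least $\epsilon$. The value of $\epsilon$ does not depend on $Y$.

**Step 4: the code.** Put $R=(k+1)/\epsilon$ and take $Y=2^{\ell+2}R$. With the resulting $x$, set $v_1=\rho x$. The dual lattice is

$$
\bigl\{(m/Q,\ Y(z-m\,u(x))):m\in\mathbb Z,\ z\in\mathbb Z^k\bigr\}.
$$

By transference, it has a point within $R$ of $(R,-Yy)$. Therefore

$$
\|m\,u(x)-z-y\|_\infty\le R/Y=2^{-\ell-2},\qquad
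0\le m\le2RQ=2^{k\ell}\,\frac{2R(4R)^k}{\kappa}.
$$

The last factor is at most $\exp(k^{O(1)})$, and so are $|v_0|$ and $|v_1|$. ∎

## Appendix B. Proof of Proposition 2.1

In both cases it suffices to find, for all large $k$, a point $|t|\le k^{O(1)}$ with $|\sigma^{(k)}(t)|\ge\exp(-k^{O(1)})$. Cauchy's estimates or (2.3) extend the inequality to an interval of length $\exp(-k^{O(1)})$. No derivative then vanishes identically, so enlarging the constant handles the remaining $k$.

### B.1 A smooth half-line

After a reflection, we may assume that the half-line contains $(-\infty,t_0]$ and that $\sigma''(t_0)\ne0$. Suppose $|\sigma^{(k)}|\le k^{-3k}$ on $J=[t_0-k^3,t_0]$, with $k\ge3$.

The Taylor polynomial of $\sigma'$ at $t_0$ of degree $k-2$ is then bounded by $\operatorname{Lip}(\sigma)+1$ on $J$. Markov's inequality gives

$$
|\sigma''(t_0)|\le2\bigl(\operatorname{Lip}(\sigma)+1\bigr)/k,
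$$

which is false for large $k$. This proves (b).

### B.2 An elementary arc

Let $\psi$ be the given elementary piece, and let $I$ be a compact interval inside its domain. Suppose the required lower bound fails on $I$. Then, along a sequence of $k$, the quantity $\max_I|\psi^{(k)}|$ is *negligible*, meaning $O(\exp(-k^A))$ for every $A$.

Let $P_k$ be the Taylor polynomial of $\psi$ of degree $k-1$ at a fixed point of $I$. For each fixed $j$, the difference $\psi^{(j)}-P_k^{(j)}$ is negligible on $I$. Cauchy's estimates give $|P_k^{(j)}(t)|\le(2+|t|)^{Ck}$ on $\mathbb C$.

We use the following consequence of the two-constants theorem, as in Ostrowski's overconvergence argument. Suppose that holomorphic functions on a fixed connected Riemann surface are locally bounded by $e^{O(k)}$ and negligible on an arc. Then they are negligible on every compact set.

If $\psi$ is algebraic, it follows that $P_k$ converges to every branch of $\psi$ away from the singularities. Thus $\psi$ is single-valued, hence rational. Uniform convergence on a circle enclosing its poles shows that it has none. So $\psi$ is a polynomial, a contradiction. We may therefore assume that $\psi$ is transcendental.

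**Step 1: extracting a first-order function.** Let $E=\mathbb C(t,\psi,\psi',\dots)$. We find a transcendental function $y$, algebraic over $E$, such that $y'$ or $y'/y$ is an algebraic function. The argument is in the style of Rosenlicht and Singer (1977).

Near a suitable point of $I$, there are differential fields of meromorphic functions $F_0\subset\dots\subset F_n$, with $F_0$ algebraic over $\mathbb C(t)$ and $\psi\in F_n$. Each $F_i$ is algebraic over $F_{i-1}(u_i,v_i)$, where $u_i'=v_i'u_i$ and $u_i\ne0$. One of $u_i,v_i$ lies in $F_{i-1}$, and the other is transcendental over it.

Consider the Kähler differentials of $F_n$ over $\mathbb C(t)$. The forms

$$
\omega_i=du_i/u_i-dv_i
$$

are a basis, and $\omega_1,\dots,\omega_j$ span the differentials of elements of $F_j$. The operator $\mathcal L(f\,dg)=f'\,dg+f\,d(g')$ annihilates each $\omega_i$. It preserves the span $V$ of the differentials of elements of $E$, and $V\ne0$ because $d\psi\ne0$.

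Choose $\omega=\sum_{i\le j}c_i\omega_i\in V$ with $c_j=1$ and $j$ minimal. Since $\mathcal L\omega=\sum_{i<j}c_i'\omega_i$ lies in $V$, all $c_i$ are complex constants. Minimality also shows that any $f\in F_{j-1}$ algebraic over $E$ has $df=0$, and so is an algebraic function.

Choose a $\mathbb Q$-basis $e_1=1,e_2,\dots,e_r$ of the span of the $c_i$. For some positive integer $q$,

$$
q\omega=\sum_le_l\frac{dU_l}{U_l}-dv,\qquad\sum_le_l\frac{U_l'}{U_l}=v'.
$$

Here $v=q\sum_ic_iv_i$, and the $U_l$ are products of integer powers of the $u_i$. The factor $u_j$ occurs only in $U_1$, with exponent $q$.

The form $q\omega$ vanishes as a differential over $E$. By Rosenlicht (1976, Proposition 4), a form of this shape with $\mathbb Q$-independent coefficients $e_l\in E$ vanishes over $E$ only if $v$ and all $U_l$ are algebraic over $E$. Those among them that lie in $F_{j-1}$ are therefore algebraic functions.

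If $v_j\in F_{j-1}$, take $y=U_1$, so that $y'/y$ is algebraic. If $u_j\in F_{j-1}$, take $y=v$, so that $y'$ is algebraic. In either case $y$ is transcendental.

**Step 2: an approximate relation.** Let $X$ be the compact Riemann surface of the algebraic function $\alpha=y'$ or $\alpha=y'/y$. Let $S$ be the finite set of poles of $t$ and of $\alpha\,dt$. Then $y$ continues along every path in $X\setminus S$, and loops change it by additive or multiplicative constants. If the multipliers form a finite group, replace $y$ by a power so that it is single-valued.

There is a relation $\sum_{i=0}^mA_iy^i=0$, where $m\ge1$ and the $A_i$ are polynomials in $t$ and finitely many derivatives of $\psi$. We may assume $A_m(t_1)\ne0$ at some regular point $t_1\in I$.

Substitute $P_k$ for $\psi$. We obtain polynomials $A_{i,k}(t)$ of degree $O(k)$ with

$$
|A_{i,k}(t)|\le(2+|t|)^{O(k)},\qquad A_{m,k}(t_1)\to A_m(t_1)\ne0. \tag{B.1}
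$$

The functions $G_k=\sum_iA_{i,k}y^i$ are negligible on an interval, and hence along every fixed continuation.

If $y$ has infinitely many branches, choose $m+1$ of them. Their values at $t_1$ are distinct. Inverting the Vandermonde matrix gives $A_{m,k}(t_1)\to0$, contrary to (B.1).

**Step 3: the single-valued case.** In the remaining case, $y$ is single-valued on $X\setminus S$. If $y'=\alpha$, then $y$ is meromorphic on $X$ and hence algebraic, which is excluded. So $y'/y=\alpha$. For the same reason, $\alpha\,dt$ has a pole of order at least two.

Choose a local coordinate $\zeta$ at this pole with $t=t_*+\zeta^e$ or $t=\zeta^{-e}$. For some integer $s\ge1$ and some $c\ne0$,

$$
\log|y|=\operatorname{Re}(c\zeta^{-s})+o(|\zeta|^{-s}).
$$

The function $G_k$ is negligible on a fixed small circle, and $\log|G_k|\le O(k^{4s})$ on $|\zeta|=k^{-4}$. By the three-circles theorem, $|G_k|\le1$ on $|\zeta|=k^{-2}$ for large $k$ in our sequence.

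On an arc of this last circle with fixed angle, $|y|\ge e^{c'k^2}$. There

$$
|A_{m,k}|\le|y|^{-1}\Bigl(1+\sum_{i<m}|A_{i,k}|\Bigr)\le e^{-c'k^2+O(k\log k)}.
$$

In the $t$-plane, the arc supplies $\deg A_{m,k}+1$ points that are separated by at least $k^{-O(1)}$ and lie within $k^{O(1)}$ of $t_1$. Lagrange interpolation loses only a factor $e^{O(k\log k)}$. Thus $A_{m,k}(t_1)\to0$, again contradicting (B.1). This proves (a). ∎

## Appendix C. Proof of Theorem 2.4

By (2.4), a shift by many periods followed by subtraction of the affine part emulates $\tau$. Theorem 2.2 therefore covers $T\ge N^\gamma$ and $B\ge C\log N$.

For large $N$, put $\nu=\lfloor\frac14\log_2N\rfloor$ and $n=2^\nu$, and let $1\le q\le\nu$. We construct a $\sigma$-network of fixed depth and width $O(N)$, with bounded parameters and error $O((N^2q)^{-\beta/d})$. Under the hypothesis at $-\infty$, its parameters have $q+B_0$ bits for a constant $B_0$. The choices $q=\nu$ and $q=\min\{B-B_0,\nu\}$ then cover the remaining budgets.

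**Step 1: a ReLU network with real biases.** Take the least $H=2^h$ with $H^d\ge N^2q$. We implement (4.2) with weights in $2^{-q}\mathbb Z\cap[-1,1]$ and bounded real biases. All preactivations will be bounded outside a small exceptional set of inputs. Each module stores its nonnegative outputs in a hidden layer, and ReLU carries them forward unchanged.

*Scaling.* For a bit $\xi$ and $\kappa\in[0,1]$, we have $\kappa\xi=(\xi+\kappa-1)_+$. Multiplication by a positive integer at most $n$ is done by summing copies.

*Comparison.* The map $z\mapsto n[z_+-(z-1/n)_+]=\min\{1,nz_+\}$ has width $2n$. Its $r$th iterate equals zero for $z\le0$ and one for $z\ge n^{-r}$.

*Digits.* Let $z\in[0,1)$ and $j\le\nu$. Comparisons give the bits $\xi_i=\mathbf 1[z\ge i2^{-j}]$, unless $z$ lies less than $n^{-r}$ to the left of a threshold. The differences $\xi_i-\xi_{i+1}$ form the indicator vector of $\lfloor2^jz\rfloor$, and sums of them give its binary digits. Scaling gives the remainder $2^j(z-\sum_{i\ge1}2^{-j}\xi_i)$. Repeating this $O(1)$ times extracts $O(\log N)$ digits with width $O(n^2)$.

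*Addresses.* Divide an address of $\log_2N+O(1)$ bits into $u=O(1)$ groups of at most $\nu$ bits. Convert each group to a number by scaling, and then to its indicator vector. Each coordinate of the indicator vector of the whole address has the form $(\xi_1+\dots+\xi_u-u+1)_+$. The width is $O(N)$.

*Tables.* Arrange a table in $N_1$ rows and $N_2$ columns, where $N_2\in(N/2,N]$ is a power of two and

$$
N_1=H^d/(\Gamma N_2)\asymp Nq/\log N.
$$

Cut each word into $O(q^{-1}\log N)$ chunks of $q$ bits. For one chunk position, let $a_{ij}\in2^{-q}\mathbb Z\cap[0,1)$ be its values. Given the row and column indicator vectors $e'$ and $e$, the selected value is

$$
\sum_i\Bigl(\sum_ja_{ij}e_j+e_i'-1\Bigr)_+.
$$

The digit module recovers its bits. All chunk positions together use width $O(N)$.

These modules compute the bits of both table values in (4.2). Each value is at most $2\Upsilon$ for large $N$. Scaling the bits thus gives $\kappa y_n/\Upsilon$ for any prescribed $\kappa\in(0,\frac12]$. For a large fixed $r$, the exceptional inputs have measure at most $dHn^{-r}\le H^{-p\beta}$.

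**Step 2: replacing ReLU.** Take $t_0\in(2/\lambda)\mathbb Z$ of size about $C\log N$, and put $t_1=t_0-1/(2\lambda)$. For $|z|\le1/(2\lambda)$, condition (2.4) gives

$$
\sigma(t_0+z)-\sigma(t_1+z)=\frac{a_1}{2\lambda}-\frac{a_2}2+2a_2\lambda z_++O(e^{-ct_0}).
$$

After a choice of sign, two neurons therefore compute $g\,z_+$ with $g=2|a_2|\lambda$, up to a constant and an error $O(N^{-cC})$.

Represent the values in ReLU layer $j$ at scale $\eta g^j$. Here $\eta$ is a fixed power of two, small enough that every argument $z$ lies in $[-1/(4\lambda),1/(4\lambda)]$. By homogeneity, only the biases need adjusting after the first layer. Any fixed output factor can be restored by a power of two in the last layer and a suitable choice of $\kappa$.

The resulting $\sigma$-network has bounded weights with $q+O(1)$ bits, and real biases of size $O(N)$. Errors in its neurons or biases are amplified by at most $N^{O(1)}$. It therefore suffices to take $C$ large and to supply each bias within $N^{-A}$, for a large constant $A$.

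**Step 3: supplying the biases.** Fix a dyadic $v$ inside $I_2$ with $\sigma(v)\sigma'(v)\ne0$. For the radius law, $O(N)$ constant neurons with value $\sigma(v)$ supply every bias exactly, using real weights in $[-1,1]$.

For the bits law, use sums of these neurons to form $t=-j|\sigma(v)|$ and $2t$, with $j\le N$. By the hypothesis at $-\infty$, we can choose $j$ so that

$$
\epsilon_1=|\sigma(t)-\sigma(2t)|\asymp N^{-\theta}
$$

for a fixed $\theta\in(0,1]$. Since $\sigma''(v)\ne0$, the recursion

$$
\epsilon_{i+1}=\bigl|\sigma(v+\epsilon_1+\epsilon_i)-\sigma(v+\epsilon_1)-\sigma(v+\epsilon_i)+\sigma(v)\bigr|
$$

gives $\epsilon_i\asymp N^{-i\theta}$ for each fixed $i$. Each $\epsilon_i$ is a signed sum of at most four neurons in an input-independent network of fixed depth and width $O(N)$.

By greedy expansion, every number of size $O(N)$ is within $N^{-A}$ of an integer combination of $\sigma(v),\epsilon_1,\dots,\epsilon_{r'}$. Here $r'$ is fixed and the coefficients are $O(N)$. With $O(N)$ copies of the last neurons, each such combination is formed using weights in $\{-1,0,1\}$.

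Place one copy of this auxiliary network ahead of each affine map, in parallel with the main network. The total width remains $O(N)$.

**Step 4: delaying the input.** The first biases become available after a fixed number of layers. During these layers, pass each input coordinate through $x\mapsto\sigma(v+2^{-i}x)$, with a fixed large $i$. The composition is a fixed bi-Lipschitz map on $[0,1]$. An affine map with dyadic slope sends its image into $[0,1)$. Denote the resulting coordinatewise map by $\chi$.

The function $f\circ\chi^{-1}$ is defined on a subcube. It extends by coordinatewise projection to a fixed multiple of a member of $\mathcal H^\beta$. Apply Steps 1–3 to that member, and restore the fixed factor as in Step 2. The change of variables affects the $L^p$ error only by a constant, so the clipped network has error $O((N^2q)^{-\beta/d})$. ∎
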